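# Approximation of the Constrained Path Covering Problem with $\ln d+O(1)$ Paths per Commodity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Constrained Path Covering Problem, each commodity performs one path of bounded weight with at most $d$ tasks, and all tasks must be covered at minimum (nonnegative) cost. Alfandari's greedy heuristic has ratio $1+\ln d$, but it may use one commodity an unbounded number of times. Some reuse is unavoidable unless P = NP. For $d\ge2$, we give a randomized algorithm with expected polynomial running time that keeps the ratio $1+\ln d$ and uses every commodity at most $\ln d+O(1)$ times. Both bounds are optimal up to an additive $O(\ln\ln d)$ unless NP $\subseteq$ BPP. The main tool is a resampling procedure that repairs only dense clusters of uncovered tasks and leaves the others to a matching.

**Keywords:** constrained path, set covering, group budgets, Lovász Local Lemma, bicriteria approximation.

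## 1 Problem statement

The Constrained Path Covering Problem (CPCP) of Alfandari [1] models fleet and crew scheduling. It has a set $V$ of $n$ tasks and a set $K$ of commodities. Commodity $k$ has an acyclic graph $G^k$ whose nodes are a source, a sink and some of the tasks. Arcs carry nonnegative integer costs and weights. The set $\mathcal P^k$ of *feasible* paths consists of the source–sink paths with weight at most $b^k$ and at most $d^k$ tasks. It includes an empty path of cost zero. We write $V(p)$ and $c(p)$ for the tasks and the cost of a path $p$. The problem is

$$\begin{aligned}
\text{Min}\quad&\sum_{k\in K}\sum_{p\in\mathcal P^k}c(p)z_p\\
\text{s.t.}\quad&\sum_{k\in K}\ \sum_{p\in\mathcal P^k:\,v\in V(p)}z_p\ge1&&\forall v\in V&&(1)\\
&\sum_{p\in\mathcal P^k}z_p\le1&&\forall k\in K&&(2)
\end{aligned}$$

in nonnegative integer variables. Its value is $OPT$, with $OPT=\infty$ if it is infeasible. A *cover* is an integer solution of (1) alone. Its *load* is the largest left-hand side in (2), that is, the largest number of paths given to one commodity. Let $d=\max_kd^k$, where we may assume $1\le d\le n$, and let $H(d)=\sum_{j\le d}1/j$.

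Section 2 shows that the load cannot be kept at one, states the main theorem, and derives it from two propositions. Section 3 proves the rounding proposition, which is the main part of the work. Section 4 computes the fractional solution to be rounded, and Section 5 concludes.

## 2 Complexity and approximation

In [1], CPCP is rewritten as a Set Covering Problem and Chvátal's greedy algorithm [6] is run with an approximate subproblem. This gives a cover of cost at most $(1+\epsilon)H(d)\,OPT$, stated there as the ratio $1+\ln d$.

The rewriting drops constraint (2), and the greedy cover can have load $n$ even for $d=1$. For example, suppose that one commodity can perform any single task at cost 1, and that each task also has its own commodity at cost 2. Greedy uses the first commodity $n$ times. Some violation of (2) is necessary.

**Proposition 1.** *There is a constant $C$ such that the following holds for all large $d$, with $\gamma=\ln d-C\ln\ln d$. Unless P = NP, no polynomial algorithm finds a cover of load at most $\gamma$ on every feasible instance, and none finds a cover of cost at most $\gamma\,OPT$ on every feasible instance. The same holds for randomized algorithms unless NP $\subseteq$ BPP.*

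*Proof.* Trevisan [16] proved that, for a suitable $C$ and all large $d$, unweighted set covering with sets of size at most $d$ is NP-hard to approximate within $\gamma$. Take such an instance, with sets $S_0,\dots,S_{m-1}$. We may assume that its optimum $\ell$ is known, by trying all values.

The tasks are $m$ disjoint copies of the ground set, indexed modulo $m$. For each $j$ modulo $m$, create $\ell$ identical commodities of type $j$. Their graph has $m$ disjoint source–sink chains, the $i$-th visiting $S_{i+j}$ in copy $i$. Each chain has cost 1 and weight 0.

Using the same optimal set cover in all copies takes exactly $\ell$ chains of each type. So the instance is feasible and $OPT\le m\ell$. A cover of load at most $\gamma$, or of cost at most $\gamma\,OPT$, has at most $\gamma m\ell$ chains. It therefore covers some copy with at most $\gamma\ell$ sets. □

Our main result reaches both thresholds at once, up to their second-order terms.

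**Theorem 1.** *Let $0<\eta\le0.01$. There is a randomized algorithm, with expected running time polynomial in the input size and $1/\eta$, that either correctly reports that a CPCP instance is infeasible or returns a cover with*

$$\text{cost}\le(H(d)+\eta)\,OPT\qquad\text{and}\qquad\text{load}\le\ln d+8\lceil\ln(7/\eta)\rceil+1.$$

*In particular, for $d\ge2$ one obtains ratio $1+\ln d$ with load at most $\ln d+57$. A variant has both ratio and load at most $\lceil\ln d\rceil+10$.*

Constraint (2) is a *group budget* in the sense of Chekuri and Kumar [4]. Repeating their greedy algorithm for maximum coverage gives load $O(\log n)$, with no bound on the cost. When the load is ignored and the sets are listed explicitly, Gupta, Lee and Li [9] lower the ratio to $H(d)-\Omega(\ln^2d/d)$ for fixed $d$. Our gain is in the load, and our ratio stays within $\eta+o(1)$ of theirs.

Bounds independent of $n$ have been obtained for related problems from the Lovász Local Lemma. It gives the factor $\ln d+O(\ln\ln d)$ for splitting a set system into disjoint covers [2, 7], and for covering integer programs with bounded variables [5]. We know of no earlier bound of the form $\ln d+O(1)$ on the load, even without costs.

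Theorem 1 is proved by rounding a fractional solution of the following kind.

**Definition 1.** *A* column *$a$ of commodity $k$ is a path of $\mathcal P^k$, of cost $c(a)$, together with a subset of its tasks. We write $v\in a$ if $v$ is in that subset. For $0<\sigma<1$, a* $\sigma$-fractional cover *gives each commodity $k$ a probability distribution $\mu_k$ on its columns, such that the numbers $x_{kv}=\mu_k(\{a:v\in a\})$ satisfy $\sum_kx_{kv}=\sigma$ for every task $v$. Its cost is $L=\sum_k\sum_a\mu_k(a)c(a)$.*

**Proposition 2.** *Given a rational $\sigma\in(0,1)$, one can either certify infeasibility or compute a $\sigma$-fractional cover with $L\le OPT$, in time polynomial in the input size and $1/(1-\sigma)$.*

Give each commodity $T$ *slots*. A *state* $X$ places in each slot $i$ a column $X_i$ of its commodity. Let $\mu$ be the distribution on states in which the slots of each commodity $k$ are drawn from $\mu_k$, all independently.

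A *test* is a set of states of one of the two forms

- "no slot of $G$ contains $v$";
- "no slot of $G$ contains $v$, and $X_i=a$".

Here $G$ is a set of slots, $v$ is a task, $i\notin G$ is a slot and $a$ is a column.

**Proposition 3.** *Let $T\ge\ln d+9$ be an integer, let $1-\frac1{100T}\le\sigma<1$, and put $\beta=1080\,d\,e^{-T}$, so that $\beta<1/4$. Given a $\sigma$-fractional cover, Algorithm 1 below draws $X^{\rm in}$ from $\mu$ and overwrites some slots to reach a state $X^{\rm out}$. It runs in expected time polynomial in $T$ and the size of its input, and:*

*(a) it covers the tasks missed by $X^{\rm out}$ with at most one extra column per commodity;*

*(b) the extra columns and all columns written after the initial draw have expected total cost at most $\beta L$;*

*(c) every test $E$ satisfies $\Pr(X^{\rm out}\in E,\ X^{\rm in}\notin E)\le2\beta\,\mu(E)$.*

*Proof of Theorem 1.* For the variant, take $T=\lceil\ln d\rceil+9$ and $\sigma=1-\frac1{100T}$, and output all slots and extra columns. The load is at most $T+1$ and the expected cost is at most $(T+\beta)L$. Repeat until the cost is at most $(T+1)L$. By Markov's inequality this takes $O(T)$ trials in expectation.

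For the main statement, put

$$r=\lceil\ln(7/\eta)\rceil\ge7,\qquad T_0=\max(0,\lceil\ln d\rceil-r),\qquad T=T_0+8r,\qquad\sigma=1-3^{-r}/T.$$

Then $\ln d+7r\le T\le\ln d+8r$, so the load $T+1$ is as claimed. Also $\beta\le e^{-6r}$ and $y:=de^{-\sigma T_0}\le2e^r$.

We discard useless slots by means of exponential clocks, as in [3]. Call the first $T_0$ slots of a commodity *early* and the other $8r$ *late*. Give each commodity an independent Poisson process of rate 1, and assign its first $8r$ arrival times to its late slots. Order all slots with the early ones first and the late ones by time. This order can be sampled by repeatedly choosing a uniform commodity among those with late slots left.

Keep all early slots. Keep a late slot only if it contains a task that no preceding slot contains. The output consists of the kept slots of $X^{\rm out}$ and the extra columns, and it is a cover.

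We first apply the same rule to $X^{\rm in}$. Fix a column $a$ of commodity $k$. For the analysis, attach independent *virtual* columns to the remaining arrivals of each Poisson process, drawn from the distribution of its commodity. Let $N$ be the number of tasks of $a$ missed by the early slots, so that $\mathbb EN\le y$. Let $\tau$ be the time at which the real and virtual arrivals have covered these $N$ tasks.

While a nonempty set $S$ of them remains, the arrival of a column $a'$ lowers $H(|S|)$ by at least $|S\cap a'|/|S|$. Thus $H(|S|)$ falls at expected rate at least $\sigma$, and $\mathbb E\tau\le\mathbb EH(N)/\sigma$. Since $\tau$ is a stopping time, the expected number of arrivals of $a$ up to time $\tau$ is $\mu_k(a)\,\mathbb E\tau$. We claim that

$$T_0+\mathbb E\tau\le\frac{H(d)+e^{1-r}}{\sigma}\le H(d)+4e^{-r}.\tag3$$

The first inequality is clear if $T_0=0$. Otherwise $y\ge e^{r-1}$. With Euler's constant $\gamma_0$ we have $H(N)\le\ln(N+1)+\gamma_0$ and $\ln d+\gamma_0\le H(d)$. By concavity,

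$$\mathbb EH(N)\le\ln y+1/y+\gamma_0\le H(d)-\sigma T_0+e^{1-r}.$$

The second inequality of (3) holds because its left side is at most $T$ and $(1-\sigma)T\le e^{-r}$.

Suppose now that a late slot $i$ holds $a$, arrives after $\tau$, and is kept. Then some $v\in a$ is missed by the early slots, and the first arrival containing $v$ is virtual and precedes $i$. This last event is independent of the early slots and of the column in slot $i$. It requires either that no arrival up to time $3r$ contains $v$, or that a virtual one does. With $P$ Poisson of mean $3r$, its probability is therefore at most

$$e^{-3\sigma r}+\mathbb E(P-8r)_+\le e^{-3\sigma r}+e^{3r(e-1)-8r}\le2e^{-2.8r}.$$

The expected number of such slots is at most $8r\,\mu_k(a)\,y\cdot2e^{-2.8r}\le e^{-r}\mu_k(a)$.

Next we pass to $X^{\rm out}$. Fix the order, which is independent of Algorithm 1. The event "late slot $i$ holds $a$ and is kept" is a union of at most $d$ tests, each of measure at most $\mu_k(a)e^{-\sigma T_0}$. By (c), the expected number of kept late copies of $a$ grows by at most $16r\beta y\,\mu_k(a)$. By (b), the changes in the early slots and the extra columns add at most $\beta L$ to the expected cost.

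Since $16r\beta y+\beta\le e^{-r}$, the expected total cost is at most

$$(H(d)+6e^{-r})L\le(H(d)+6\eta/7)L.$$

Repeating until the cost is at most $(H(d)+\eta)L$ takes $O(H(d)/\eta)$ trials in expectation. Finally, $\eta=0.01$ gives $r=7$, and $H(d)+0.01\le1+\ln d$ for $d\ge2$. □

## 3 Rounding a fractional cover

This section proves Proposition 3. An uncovered task $v$ is *repaired* by drawing a fresh state and copying those of its slots that contain $v$. Up to a truncation, this is a resampling oracle in the sense of Harvey and Vondrák [12]. We analyse it with witnesses in the manner of Moser and Tardos [15], arranged in levels as in [14] and applied to the output distribution as in [10].

The difficulty is that a repair erases about $T$ columns and so endangers about $Td$ tasks. The usual count then requires $Td\,e^{-T}<1$, which costs an extra $\ln\ln d$. We gain back the factor $T$ by repairing a task only when it wins a lottery against about $T$ uncovered neighbours. Leaving some bad events unrepaired is an idea found in [10, 11]. Here the choice depends on the current state, so that what is left can always be matched.

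**Observation.** *For a slot $i$ of commodity $k$ we write $\mu_i=\mu_k$ and $x_{iv}=x_{kv}$. Then $\sum_ix_{iv}=\sigma T$ for each task $v$, and $\sum_vx_{kv}\le d$ for each commodity $k$.*

For tasks $u\ne v$ define

$$\kappa(u,v)=\min\Big(1,\ T\sum_kx_{ku}x_{kv}\Big),\qquad\kappa(v,v)=1,\qquad\rho_v=T\sum_kx_{kv}^2,\qquad D_v=\frac T{13}e^{-\rho_v/2}.$$

By the observation, $\sum_{u\ne v}\kappa(u,v)\le Td$. Let $q_v=\prod_i(1-x_{iv})$ be the probability under $\mu$ that $v$ is uncovered. From $1-x\le e^{-x-x^2/2}$ and $e^{3/2}<5$ we get, for every slot $i$,

$$q_v\le e^{-\sigma T-\rho_v/2},\qquad\frac{q_v}{1-x_{iv}}\le5e^{-\sigma T-\rho_v/2}.\tag4$$

A *core* is a nonempty set $W$ of uncovered tasks such that $\sum_{u\in W}\kappa(u,v)\ge D_v$ for all $v\in W$. Start from all uncovered tasks and repeatedly delete one that violates this inequality. The result is the largest core, or the empty set if there is no core.

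Let $\nu_v$ be the distribution of a random set $\Lambda$, called a *list*, that contains each task $u$ independently with probability $\kappa(u,v)$. Such a list always contains $v$.

**Algorithm 1: rounding**

**Begin**

1. Draw $X=X^{\rm in}$ from $\mu$. Give each task an independent *mark*, exponential with mean 1.
2. **While** there is a core, perform the following *step*:
   - Let $W$ be the largest core, and select the task $v\in W$ with the smallest mark.
   - Draw a *proposal* $Y$ from $\mu$, conditioned on at most $2T$ slots containing $v$. Set $X_i\leftarrow Y_i$ for every slot $i$ with $v\in Y_i$.
   - Draw $\Lambda$ from $\nu_v$, conditioned on $|\Lambda\cap W|\ge D_v/2$ and $|\Lambda|\le2Td$. Give fresh marks to the tasks of $\Lambda$.
3. Set $X^{\rm out}=X$ and cover the remaining tasks as in Lemma 1.

**End.**

Both conditionings are mild, by Cantelli's inequality. The number of slots of $Y$ containing $v$ has mean and variance at most $T$, so the condition on $Y$ has probability at least $T/(T+1)$.

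The variable $|\Lambda\cap W|$ has mean $m\ge D_v$ and variance at most $m-1\le m^2/4$. It is therefore at least $D_v/2$ with probability at least $1/2$. Also $|\Lambda|>2Td$ with probability at most $1/(Td+1)\le1/10$. So the condition on $\Lambda$ has probability at least $1/3$.

Marks are only compared, so they can be implemented as uniform variables whose bits are drawn on demand.

We begin with the last line of the algorithm. Let $C_v=\sum_k\sum_{a\ni v}\mu_k(a)c(a)$, so that $\sum_vC_v\le dL$.

**Lemma 1.** *If the set $U$ of uncovered tasks contains no core, then $U$ can be covered in polynomial time with at most one column per commodity, at cost at most $(2/\sigma)\sum_{v\in U}C_v$.*

*Proof.* The deletion process orders $U$ so that the sum of $\kappa(u,v)$ over $u=v$ and the tasks $u$ after $v$ is less than $D_v$. Hence every $S\subseteq U$ satisfies

$$\sum_{u,v\in S}\kappa(u,v)\le2\sum_{v\in S}D_v.\tag5$$

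We look for a fractional assignment of $U$ to $K$ in which each commodity receives at most 1 and each pair $(v,k)$ carries at most $2x_{kv}/\sigma$. By the max-flow min-cut theorem, it exists if

$$\frac2\sigma\sum_{v\in S}\sum_{k\in J}x_{kv}-|S|\le|J|\qquad\text{for all }S\subseteq U,\ J\subseteq K.\tag6$$

Split $S$ into the classes $S_j=\{v\in S:j-1\le\rho_v<j\}$ for $j\ge1$, and let $P_j=\sum_{v\in S_j}\sum_{k\in J}x_{kv}$. For $u,v\in S_j$, Cauchy–Schwarz gives $T\sum_kx_{ku}x_{kv}\le j$, so $\kappa(u,v)\ge(T/j)\sum_kx_{ku}x_{kv}$. Using (5) for $S_j$,

$$P_j^2\le|J|\sum_k\Big(\sum_{v\in S_j}x_{kv}\Big)^2\le\frac2{13}\,je^{-(j-1)/2}\,|J|\,|S_j|.$$

For a nonempty class, $2P_j/\sigma-|S_j|\le P_j^2/(\sigma^2|S_j|)$. Since $\sum_{j\ge1}je^{-(j-1)/2}<6.46$ and $\sigma^2>0.997$, summing over $j$ proves (6).

When $x_{kv}>0$, price the pair $(v,k)$ at the cost of the cheapest column containing $v$ in the support of $\mu_k$. The fractional assignment costs at most $(2/\sigma)\sum_{v\in U}C_v$. A minimum-cost bipartite matching of $U$ into $K$ costs no more. □

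From now on, draw in advance an infinite sequence of independent proposals for each task. The $h$-th repair of $v$ uses the $h$-th proposal for $v$.

Two steps are *linked* if the task of one belongs to the list of the other. In particular, two steps with the same task are linked. A sequence $(v_1,\Lambda_1),\dots,(v_m,\Lambda_m)$ *occurs* if the run has distinct steps $s_1,\dots,s_m$ such that, for every $j$:

- step $s_j$ has task $v_j$ and list $\Lambda_j$;
- every step that precedes $s_j$ and is linked to it equals $s_l$ for some $l<j$.

The next lemma provides the gain from the lottery.

**Lemma 2.** *Fix $X^{\rm in}$ and all proposals. Then any given sequence occurs with probability at most $\prod_j6\,\nu_{v_j}(\Lambda_j)/D_{v_j}$.*

*Proof.* We may assume that all $\nu_{v_j}(\Lambda_j)$ are positive. Let $\xi_{v,0},\xi_{v,1},\dots$ be the successive marks of $v$, and put

$$n_j=|\{l\le j:v_l=v_j\}|,\qquad h_j=|\{l<j:v_j\in\Lambda_l\}|.$$

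If the sequence occurs, then $s_j$ is the $n_j$-th repair of $v_j$ and selects the mark $\xi_{v_j,h_j}$. These $m$ marks are distinct and are specified by the sequence alone. Call them *reserved*, and condition on their values $\zeta_1,\dots,\zeta_m$.

During the run, call $j$ *pending* as long as $v_j$ has been repaired fewer than $n_j$ times. Call a current mark *hidden* if it is not reserved and its task belongs to $\Lambda_j$ for some pending $j$. Declare *failure* if a hidden mark is selected, or if the $n_j$-th repair of $v_j$ draws a list other than $\Lambda_j$. Until failure, a mark keeps its status, hidden or not, until it is replaced.

If the sequence occurs, there is no failure. Indeed, a step that selects a task of $\Lambda_j$ while $j$ is pending is either $s_j$ or an earlier step linked to $s_j$. In both cases it selects a reserved mark.

Reveal the run step by step, showing everything except the values of hidden marks. Given this information and no failure, the current hidden marks are independent. Each equals a known lower bound $b$, initially 0, plus an exponential variable of mean 1.

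To check this by induction, note that the core $W$ of the next step is known. Let $\zeta$ be its smallest non-hidden mark; if there is none, failure is certain. The probability that no hidden mark is selected is $\exp(-\sum(\zeta-b)_+)$, where the sum is over the hidden marks in $W$. In that case each of their bounds becomes $\max(b,\zeta)$, and the claim is preserved by memorylessness.

The sum in this exponent is exactly the total increase of the lower bounds. Moreover, the $n_j$-th repair of $v_j$ draws $\Lambda_j$ with conditional probability at most $3\nu_{v_j}(\Lambda_j)$. Let $Z$ be the sum of the lower bounds of all hidden marks, present and past. Then

$$M=\mathbf 1[\text{no failure}]\ e^{Z}\prod_{j\text{ not pending}}\frac1{3\nu_{v_j}(\Lambda_j)}$$

is a nonnegative supermartingale starting at 1.

Suppose that the sequence occurs. At step $s_j$, the marks of the tasks of $(\Lambda_j\cap W)\setminus\{v_j\}$ are replaced without having been selected. So they are not reserved, hence they are hidden, and their lower bounds have reached $\zeta_j$. There are at least $D_{v_j}/2-1$ of them. Because they are replaced, different steps $s_j$ concern different marks. Thus $Z$ reaches at least $\sum_j(D_{v_j}/2-1)\zeta_j$.

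By the maximal inequality for $M$, the conditional probability of occurrence is at most

$$\prod_j3\nu_{v_j}(\Lambda_j)\,e^{-(D_{v_j}/2-1)\zeta_j}.$$

Integrating each $\zeta_j$ against the density $e^{-\zeta_j}$ gives the lemma. □

We now describe parts of a run backwards in time. A *move at a state $X$* consists of

- a task $v$ such that $B=\{i:v\in X_i\}$ has at most $2T$ slots;
- a list $\Lambda\ni v$ with $|\Lambda|\le2Td$;
- for each $i\in B$, a column $a_i$ of the commodity of slot $i$, with $v\notin a_i$.

The $a_i$ are the *old* columns of the move, and the $X_i$ with $i\in B$ are its *new* columns. Its *mass* is

$$\theta_v\,\nu_v(\Lambda)\prod_{i\in B}\frac{\mu_i(a_i)}{1-x_{iv}},\qquad\text{where }\theta_v=\frac{6(1+1/T)\,q_v}{D_v}.$$

Each factor of the product sums to 1 over the choices of $a_i$. Put $\theta=90e^{-T}/T$, so that $\beta=12Td\theta$. By (4), $T\ge9$ and $(1-\sigma)T\le0.01$, we have

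$$\theta_v\le\theta,\qquad\theta_v/(1-x_{iv})\le5\theta.\tag7$$

A move with task $v$ and list $\Lambda$ is *attached* to a second move, with task $u$, if one of the following holds:

- (A) $v$ belongs to the list, to an old column or to a new column of the second move;
- (B) $u\in\Lambda\setminus\{v\}$;
- (C) $u$ belongs to an old column of the first move.

**Definition 2.** *A* record *consists of a state $X^0$ and nonempty levels $I_1,\dots,I_h$, with $h\ge1$. Level $I_l$ is a set of moves at $X^{l-1}$ with distinct tasks and disjoint slot sets $B$. The state $X^l$ is obtained from $X^{l-1}$ by putting their old columns in these slots. Every move of $I_{l+1}$ must be attached to some move of $I_l$. The mass of the record is $\mu(X^0)$ times the product of the masses of its moves.*

List the moves of a record from level $h$ down to level 1, in task order within each level. The record *appears* if

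1. the resulting sequence of tasks and lists occurs;
2. $X^{\rm in}=X^h$;
3. for the $j$-th listed move with task $v$, the $j$-th proposal for $v$ writes exactly the new columns of that move, in the same slots.

**Lemma 3.** *A record appears with probability at most its mass.*

*Proof.* The proposals in condition 3 are distinct, hence independent. The one for a given move has the required form with probability at most

$$\Big(1+\frac1T\Big)\prod_{i\in B}\mu_i(\text{new}_i)\prod_{i\notin B}(1-x_{iv})=\Big(1+\frac1T\Big)q_v\prod_{i\in B}\frac{\mu_i(\text{new}_i)}{1-x_{iv}}.$$

Multiply these bounds by $\mu(X^h)$ and by the bound of Lemma 2. For each level, taking products over the slots that it changes,

$$\mu(X^l)\prod\mu_i(\text{new}_i)=\mu(X^{l-1})\prod\mu_i(\text{old}_i).$$

Applying this for $l=h,\dots,1$ turns the whole product into the mass of the record. □

**Lemma 4.** *Fix $X^0$ and the levels $I_1,\dots,I_l$ of a record, with $|I_l|=m$. Consider all ways to add zero or more further levels. The sum, over these ways, of the product of the masses of the added moves is at most $(1+2\beta)^m$.*

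*Proof.* Fix a move of $I_l$, with task $u$. We bound the total mass of the moves at $X=X^l$ that are attached to it.

Case (A) allows at most $2Td+4Td$ tasks, so it contributes at most $6Td\theta$. Case (B) contributes at most $\theta\sum_{v\ne u}\kappa(u,v)\le Td\theta$. By (7), case (C) contributes at most

$$\sum_i\sum_{v\in X_i}\theta_v\frac{x_{iu}}{1-x_{iv}}\le5\theta d\sum_ix_{iu}\le5Td\theta.\tag8$$

The total is at most $\beta$. So the possible next levels with $m'$ moves have total mass at most $(m\beta)^{m'}/m'!$.

By induction on the number of further levels allowed, the sum in the statement is at most

$$\sum_{m'\ge0}\frac{(m\beta)^{m'}}{m'!}(1+2\beta)^{m'}=e^{m\beta(1+2\beta)}\le(1+2\beta)^m.$$

The last inequality uses $\ln(1+2\beta)\ge2\beta-2\beta^2$ and $\beta\le1/4$. □

It remains to extract records from a run.

*Proof of Proposition 3.* For steps $s$ before $s'$, write $s\to s'$ if at least one of the following holds:

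- they are linked;
- they write in a common slot;
- a column written by $s'$ contains the task of $s$;
- a column erased by $s$ contains the task of $s'$.

Let $R$ be a finite nonempty set of steps. Let $\bar R$ consist of $R$ and all steps from which a chain of arrows leads to $R$. The *level* of $s\in\bar R$ is the largest number of steps in a chain that starts at $s$ and ends in $R$. If $s\to s'$ and $s'\in\bar R$, then $s\in\bar R$ and $s$ has a higher level than $s'$. So the steps of one level have distinct tasks and write in disjoint slots. Steps of level 1 belong to $R$.

Let $X^l$ be the state obtained from $X^{\rm in}$ by performing only the steps of $\bar R$ of level greater than $l$. In each slot, these steps form an initial segment of the steps that write there in the actual run. Hence a step $s$ of level $l$ erases columns of $X^l$ and writes columns of $X^{l-1}$.

We claim that the slots of $X^{l-1}$ containing the task $v$ of $s$ are exactly those written by $s$. Suppose that another slot of $X^{l-1}$ contains $v$. In the actual run, $v$ is uncovered just before $s$. So this content of the slot was either erased before $s$ or written after $s$.

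- If it was erased by a step $s'$ before $s$, then $s'\to s$. So $s'$ has level greater than $l$, and the content is no longer present in $X^{l-1}$.
- If it was written by a step $s'$ after $s$, then $s\to s'$. So $s'$ is not a step of $\bar R$ of level at least $l$, and the content is not yet present in $X^{l-1}$.

Both cases are contradictory, which proves the claim. The steps of level $l$ are therefore moves at $X^{l-1}$.

Every step $s$ of level $l+1$ has an arrow to some step $s'$ of level $l$, and this makes $s$ attached to $s'$. A link gives (A) or (B). A common slot gives (A), since the new column of $s$ in that slot is an old column of $s'$. The last two kinds of arrow give (A) and (C), respectively. Thus $R$ defines a record. It appears, because $\bar R$ contains, at a higher level, every earlier step linked to one of its steps.

*Running time.* Take for $R$ the $j$-th repair of a task $v$. The resulting record has exactly $j$ moves with task $v$, so different $j$ give different records. Its first level is a single move with task $v$. By Lemmas 3 and 4, the expected number of repairs of $v$ is at most

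$$\sum_{X^0}\mu(X^0)\,\theta\,(1+2\beta)\le\tfrac32\theta.$$

So the algorithm stops in expected polynomial time, and Lemma 1 gives (a).

*Tests.* Let $E$ be the test given by $G$, $v$ and possibly $(i,a)$. Suppose that $X^{\rm out}\in E$ and $X^{\rm in}\notin E$. Let $R$ consist of the steps that erase a column containing $v$ from a slot of $G$, and of the steps that write in slot $i$. Then $R\ne\emptyset$.

The record of $R$ has $X^0\in E$. Indeed, every column containing $v$ that ever occupies a slot of $G$ is erased by a step of $R$, and all writes in slot $i$ belong to $R$.

Each move of level 1 either has an old column containing $v$, or has $a$ as a new column, in which case its task lies in $a$. As in (8), such moves at $X^0$ have total mass at most $5Td\theta+d\theta\le\beta$. By Lemmas 3 and 4,

$$\Pr(X^{\rm out}\in E,\ X^{\rm in}\notin E)\le\mu(E)\sum_{m\ge1}\frac{\beta^m(1+2\beta)^m}{m!}\le2\beta\,\mu(E).$$

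This is (c).

*Costs.* A proposal for $v$ writes columns of expected total cost at most $(T+1)C_v$, and it is independent of the event that it is used. So all repairs together have expected cost at most $\frac32\theta(T+1)dL\le\beta L/6$.

By (c) and (4), a task is uncovered in $X^{\rm out}$ with probability at most $\frac32e^{-\sigma T}$. By Lemma 1, the extra columns have expected cost at most $(3/\sigma)e^{-\sigma T}dL\le\beta L/6$. This proves (b). □

## 4 Approximation of the pricing subproblem

Proposition 2 follows from standard column generation. The pricing subproblem is handled by scaling and dynamic programming, as in [1, 13]. For $y\in\mathbb Q^V$ we write $y(p)=\sum_{v\in V(p)}y_v$.

**Lemma 5.** *Given $k$ and nonnegative rationals $(y_v)$, $\pi$ and $\lambda$, one can either find $p\in\mathcal P^k$ with $y(p)>\pi+\lambda c(p)$, or certify that $\sigma y(p)\le\pi+\lambda c(p)$ for all $p\in\mathcal P^k$. The time is polynomial in the input size and $1/(1-\sigma)$.*

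*Proof.* Try each positive value $g$ among the $y_v$. Delete the tasks with $y_v>g$ and the arcs whose cost times $\lambda$ exceeds $dg$. Let $\delta=(1-\sigma)g/(2d+1)$. Round each $y_v$ down, and each arc cost times $\lambda$ up, to a multiple of $\delta$.

The rounded value of $y(p)-\lambda c(p)$ takes polynomially many values on partial paths with at most $d$ tasks. In topological order, compute the minimum weight for each end node, number of tasks and rounded value. Weights are not rounded. If a feasible path has rounded value greater than $\pi$, return it; its true value is at least as large.

Suppose that some $p\in\mathcal P^k$ has $\sigma y(p)>\pi+\lambda c(p)$, and let $g$ be the largest $y_v$ on it. This path survives the deletions. Rounding lowers its value by at most $(2d+1)\delta\le(1-\sigma)y(p)$. Its rounded value thus exceeds $\pi$, and some path is returned. □

*Proof of Proposition 2.* For an integer $\Gamma\ge0$, consider the system in real variables $z\ge0$ formed by (1) with right-hand side $\sigma$, by (2), and by $\sum c(p)z_p\le\Gamma$. By Farkas' lemma, it is feasible exactly when the following system is not:

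$$y,\pi,\lambda\ge0,\qquad\sigma\sum_vy_v\ge\sum_k\pi_k+\lambda\Gamma+1,\qquad y(p)\le\pi_k+\lambda c(p)\quad(k\in K,\ p\in\mathcal P^k).$$

Run the ellipsoid method [8] on the second system, using Lemma 5 to separate the path constraints. There are two outcomes.

- Some point is accepted. Summing its inequalities $\sigma y(p)\le\pi_k+\lambda c(p)$ over the paths of any CPCP solution shows that this solution costs more than $\Gamma$. So $OPT>\Gamma$.
- The method produces polynomially many constraints that are already infeasible. Then the first system has a solution supported on the corresponding paths, and linear programming finds it.

If the first outcome occurs when $\Gamma$ is the sum of all arc costs, the instance is infeasible. Otherwise, binary search gives a solution $z$ for some $\Gamma$ with $OPT>\Gamma-1$, hence of cost at most $OPT$.

Complete $z$ to a probability distribution for each commodity by using the empty path. Finally, remove each task from columns until its total coverage is exactly $\sigma$. This splits at most one column per task and leaves the cost unchanged. □

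## 5 Conclusion

For $d\ge2$, the ratio $1+\ln d$ for CPCP can be achieved in expected polynomial time while giving only $\ln d+O(1)$ paths to each commodity, whatever the number of tasks. The rounding uses no property of paths. The same guarantees therefore hold for weighted set covering with sets of size at most $d$, partitioned into groups with a budget of one set per group.

The additive constants have not been optimized, and the algorithm is randomized and slower than greedy. A deterministic version, and the additive gap of $O(\ln\ln d)$ between Theorem 1 and Proposition 1, are left open here.
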